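\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\newcommand{\cC}{\mathsf{C}}
\newcommand{\BorelStoch}{\mathsf{BorelStoch}}
\newcommand{\samp}{\mathsf{samp}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Diffuse States and the Emergence of Lebesgue Measure\\ in Representable Markov Categories\\ over Standard Borel Spaces}
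\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synthetic Blackwell--Sherman--Stein Theorem holds in every Markov category that has conditionals and is a.s.-compatibly representable. These hypotheses mention neither numbers nor limits. We study them when the deterministic subcategory is the category of standard Borel spaces and prove a dichotomy. Either every state is concentrated on a countable set, or the category of ordinary Markov kernels embeds, through a unique Markov functor that fixes the Borel maps. In the second case, every state has a density with respect to an ordinary probability measure, with values in an intrinsic semifield. The embedding preserves and reflects the almost sure Blackwell order, and it is an isomorphism exactly when any two binary tests without false positives are comparable in informativeness. No Kolmogorov products and no continuity or Archimedean axioms are assumed.
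\end{abstract}

\tableofcontents

\section{Introduction}

Categorical probability derives theorems of statistics from structural axioms on a Markov category~\cite{fritz}. Each such theorem raises the question of which theories of uncertainty satisfy its hypotheses. For their synthetic Blackwell--Sherman--Stein Theorem, Fritz, Gonda, Perrone and Rischel need two of them~\cite[Theorem~5.13]{FGPR}. Conditionals must exist, and the distributions on an object must form an object, compatibly with almost sure equality. They leave open how far this class of categories extends beyond $\BorelStoch$, the category of standard Borel spaces and Markov kernels.

One might expect it to extend very far. Nonempty finite sets satisfy the hypotheses, and so do finitely supported distributions with tropical or rational weights. It is natural to look for continuous versions of these theories, perhaps with meager sets as the negligible events. We show that over standard Borel spaces, no continuous theory can avoid Lebesgue measure. A single state without atoms forces the category to contain all of $\BorelStoch$.

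Real-valued probability has been derived from axioms before, using assumptions on order or on limits:
\begin{itemize}
\item Cox~\cite{cox} starts with real-valued plausibilities. Villegas~\cite{villegas} starts with an atomless total ordering of events and assumes monotone continuity.
\item Westerbaan, Westerbaan and van de Wetering~\cite{www} represent effect monoids by Boolean algebras and continuous functions, assuming that increasing sequences have suprema.
\item The closest result is due to Rischel~\cite{rischel}, building on Chen~\cite{chen}. It says that $\BorelStoch$ is initial among countably extensive Boolean Markov categories with a fair coin and countable Kolmogorov products. Lebesgue measure arises there as the infinite product of fair coins, whose existence and uniqueness are supplied by the axioms.
\end{itemize}
We assume no order, no infinite products and no form of countable additivity, so our main task is to show that an infinite sequence of fair coins exists at all. In exchange, and unlike~\cite{rischel}, we assume conditionals and a.s.-compatible representability, and we fix the deterministic subcategory.

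\paragraph*{Outline and results.}

We use the term \emph{Bayesian calculus} for an a.s.-compatibly representable Markov category with conditionals whose deterministic subcategory is the category of standard Borel spaces. It is \emph{discrete} if each of its states is concentrated on a countable set. Section~\ref{sec:calculi} gives examples and shows that every non-discrete calculus has a diffuse state. In Section~\ref{sec:semifield}, we show that the odds of coins form a semifield $S$, and develop $S$-valued densities. Our main result, Theorem~\ref{thm:main}, reads as follows.

\begin{theorem*}
Let $\cC$ be a non-discrete Bayesian calculus. There is a unique Markov functor $\iota\colon\BorelStoch\to\cC$ that is the identity on Borel maps. It is faithful, and every state of $\cC$ has an $S$-valued density with respect to $\iota m$ for some ordinary probability measure $m$ with the same null sets.
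\end{theorem*}

The proof rests on the fact that the distribution objects are themselves standard Borel. This makes all operations on states Borel, so that arguments from descriptive set theory can take the place of continuity axioms. In Section~\ref{sec:real}, we show that the differences of bounded scalars form an algebra $C(K)$, and that every state determines an ordinary probability measure at a generic point of $K$. Section~\ref{sec:null} identifies the null sets. Its second half follows Farah and Zapletal~\cite{FZ}, who showed that suitably definable ccc ideals with the Fubini property come from measure or from category. Its first half excludes the analogue of category in our setting.

Section~\ref{sec:embedding} constructs the uniform distribution and the functor $\iota$. It then returns to the comparison of experiments, with Theorems~\ref{thm:conservative} and~\ref{thm:characterization}.

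\begin{theorem*}
Let $\cC$ be a non-discrete Bayesian calculus.
\begin{enumerate}
\item For ordinary experiments and an ordinary prior, almost sure informativeness is the same relation in $\cC$ as in $\BorelStoch$.
\item The functor $\iota$ is an isomorphism if and only if, of any two binary tests without false positives in $\cC$, one is a garbling of the other.
\end{enumerate}
\end{theorem*}

The second statement characterizes measure-theoretic probability on standard Borel spaces by qualitative properties of inference.

\paragraph*{Outlook.}

Proper extensions of $\BorelStoch$ do exist (Example~\ref{ex:pairs}), and we do not determine which semifields occur in them. We also make no claim about other deterministic subcategories, since the proof uses properties of Borel sets throughout.

\section{Bayesian Calculi}\label{sec:calculi}

\subsection{Definition and Examples}

We follow the terminology of~\cite{FGPR}. Morphisms of a Markov category are called \emph{kernels}, and kernels out of the one-point space $1$ are \emph{states}. For a state $\mu$ on $X$ and a kernel $k\colon X\to Y$, we write
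\[
\mu\ltimes k=(\id\otimes k)\circ\mathrm{copy}\circ\mu
\]
for the joint state on $X\times Y$. If $f$ is deterministic, we write $f_*\mu$ for $f\circ\mu$. Markov functors are strict symmetric monoidal functors preserving the copy maps.

\begin{definition}\label{def:calculus}
A \emph{Bayesian calculus} is a Markov category $\cC$ whose deterministic subcategory is the cartesian category of standard Borel spaces and Borel maps, and which has the following properties.
\begin{enumerate}
\item It is \emph{representable}: for every $Y$ there is a kernel $\samp\colon PY\to Y$, composition with which is a bijection from Borel maps $X\to PY$ to kernels $X\to Y$. The inverse is written $k\mapsto k^\sharp$.
\item This bijection is \emph{a.s.-compatible}: if $k,k'$ are almost surely equal with respect to some morphism, then so are $k^\sharp,k'^\sharp$. For a state $\mu$, almost sure equality means $\mu\ltimes k=\mu\ltimes k'$.
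\item It has \emph{conditionals}: every kernel $\rho\colon A\to X\times Y$ has the form $\rho(a)=\mu(a)\ltimes k(a,\cdot)$ for kernels $\mu\colon A\to X$ and $k\colon A\times X\to Y$.
\end{enumerate}
\end{definition}

Thus states on $X$ are the points of $PX$, and kernels are Borel families of states. Composition, tensor products and conditioning are Borel in all parameters. We reserve the word \emph{ordinary} for real-valued probability measures and Markov kernels.

Our reference for descriptive set theory is~\cite{kechris}. We often use that a map between standard Borel spaces is Borel if its graph is analytic, and that a Borel injection is an isomorphism onto its Borel image. We also use the ordinary zero--one laws of Kolmogorov and Hewitt--Savage, for maps into arbitrary standard Borel spaces.

\begin{example}
Let $S$ be a commutative semifield which is \emph{zerosumfree}, meaning that $a+b=0$ implies $a=b=0$. Suppose that $S$ is a standard Borel space with Borel operations. The finitely supported $S$-valued distributions~\cite[Example~3.3]{FGPR} then form a Bayesian calculus. Indeed, listing supports in increasing order makes $PX$ standard Borel, and the deterministic states are the point masses by~\cite[Proposition~3.6]{FGPR}. Conditionals are obtained by division, and almost sure equality is equality on the support.
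\end{example}

\begin{example}\label{ex:pairs}
$\BorelStoch$ is a Bayesian calculus~\cite{FGPR}. For a larger one, take as kernels the pairs $(k_1,k_2)$ of ordinary kernels such that $k_1(x)$ and $k_2(x)$ are mutually absolutely continuous for all $x$. Here $PX$ is the Borel set of pairs of equivalent probability measures. Ordinary conditionals of equivalent measures are equivalent almost everywhere, so conditionals exist after modification on a Borel null set. Since both components have the same null sets, a.s.-compatibility is inherited from $\BorelStoch$.
\end{example}

\subsection{Null Sets and Conditioning}

From now on, $\cC$ is a Bayesian calculus. A Borel set $A$ is \emph{$\mu$-null} if $(1_A)_*\mu=\delta_0$, and ``a.e.'' refers to these sets.

\begin{lemma}\label{lem:null}
Let $\mu$ be a state on $X$ and let $k,k'\colon X\to Y$ be kernels.
\begin{enumerate}
\item We have $\mu\ltimes k=\mu\ltimes k'$ if and only if $k(x)=k'(x)$ a.e.
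\item A Borel set $D\subseteq X\times Y$ is $(\mu\ltimes k)$-null if and only if its section $D_x$ is $k(x)$-null for a.e.\ $x$.
\item The null sets form a proper $\sigma$-ideal of Borel sets.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that a kernel $j\colon X\to\{0,1\}$ satisfies $j\mu=\delta_0$. Conditioning $\mu\ltimes j$ on its second output writes it as a product with $\delta_0$. Hence $\mu\ltimes j=\mu\otimes\delta_0$.

If $k=k'$ outside a null set $A$, take $j=1_A$ and compose this equation with the kernel given by $(x,0)\mapsto\delta_x\otimes k(x)$ and $(x,1)\mapsto\delta_x\otimes k'(x)$. This gives $\mu\ltimes k'=\mu\ltimes k$. Conversely, that equation implies $(\id,k^\sharp)_*\mu=(\id,k'^\sharp)_*\mu$ by a.s.-compatibility. Applying the indicator of the complement of the graph of $k^\sharp$ shows that $\{k\neq k'\}$ is null. This proves (i).

For (ii), put $j(x)=(1_{D_x})_*k(x)$. Then $D$ is null exactly when $j\mu=\delta_0$. By the first paragraph and (i), this means $j=\delta_0$ a.e.

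By (i), null sets are closed under Borel subsets and finite unions, and $X$ is not null. Let $A$ be the union of disjoint null sets $A_i$. The set $\bigcup_{j\le i}A_i\times A_j$ has null sections, so it is $(\mu\otimes\mu)$-null. By symmetry, so is its transpose. Thus $A\times A$ is null, and (ii) shows that $A$ is null.
\end{proof}

By (i), states concentrated on a Borel subset can be identified with states on that subset.

Given a finite Borel partition $(A_i)$ of $X$, conditionals provide a decomposition $\mu=c\circ p$, where $p$ is a state on the index set and $c(i)$ is concentrated on $A_i$ whenever $A_i$ is not null. Every such decomposition exhibits $c$ as a conditional given the index. By Lemma~\ref{lem:null}(i), the state $c(i)$ is therefore unique for non-null $A_i$. Decomposing $p$ in turn shows that it does not depend on how the rest of $X$ is partitioned. We denote it by $\mu|A_i$. For non-null conditions, uniqueness gives
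\begin{equation}\label{eq:rules}
\begin{gathered}
f_*(\mu|f^{-1}A)=(f_*\mu)|A,\qquad (\mu|A)|A'=\mu|A'\quad(A'\subseteq A),\\
(\mu\ltimes k)|(A\times Y)=(\mu|A)\ltimes k.
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:swap}
Let $T$ be a Borel involution preserving $\mu$, and let $D$ be a $T$-invariant Borel set. The map equal to $T$ on $D$ and to the identity elsewhere preserves $\mu$.
\end{lemma}

\begin{proof}
Decompose $\mu$ along $D$ and its complement. By \eqref{eq:rules}, the map preserves each non-null component.
\end{proof}

An \emph{atom} of a state is a non-null point. A state is \emph{diffuse} if it has no atoms.

\begin{lemma}\label{lem:atoms}
Every state has only countably many atoms. Hence a non-discrete Bayesian calculus has a diffuse state.
\end{lemma}

\begin{proof}
For Borel $D$, the set of $x$ for which $D_x$ is $\mu$-null is Borel. In particular, the atoms form a Borel set. If it is uncountable, some Borel map takes it onto $\R$, and we obtain a state on $\R$ with no nonempty null set. The projection of every Borel subset of $\R^2$ is then Borel, which is false. For the second claim, take a state that is not concentrated on a countable set and condition it on the complement of its atoms.
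\end{proof}

\section{The Semifield of Odds}\label{sec:semifield}

In this section, we assume that some state has a set which is neither null nor conull. By Lemma~\ref{lem:null}(iii), this only excludes the case in which all states are point masses.

\subsection{Unnormalized Measures}

We describe a measure by its odds against a reference outcome.

\begin{definition}
A \emph{measure} on $X$ is a state on $X_*=X\sqcup\{*\}$ for which $*$ is an atom. The standard Borel space of measures on $X$ is $MX$, and $S=M1$ is the space of \emph{scalars}.
\end{definition}

The zero measure is $\delta_*$. Measures can be pushed forward along Borel maps, and the \emph{mass} $|\mu|\in S$ is the pushforward to $1$. The \emph{restriction} to $A$ is $\mu_A=\mu|A_*$, and we put $\mu(A)=|\mu_A|$. For $\mu\in MX$ and $\nu\in MY$, define
\begin{align*}
\mu\cdot\nu&=(\mu\otimes\nu)\,\big|\,\bigl((X\times Y)\cup\{(*,*)\}\bigr)&&\in M(X\times Y),\\
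\mu\oplus\nu&=(\mu\otimes\nu)\,\big|\,\bigl((X\times\{*\})\cup(\{*\}\times Y)\cup\{(*,*)\}\bigr)&&\in M(X\sqcup Y).
\end{align*}
If $X=Y$, let $\mu+\nu$ be the pushforward of $\mu\oplus\nu$ along $X\sqcup X\to X$. All these operations are Borel.

\begin{proposition}\label{prop:semifield}
\leavevmode
\begin{enumerate}
\item Restriction is a bijection $M(X\sqcup Y)\to MX\times MY$ with inverse $\oplus$.
\item $S$ is a commutative zerosumfree semifield and $MX$ is an $S$-module. Pushforward and restriction are linear, and the product is bilinear.
\item The map $\mu\mapsto(|\mu|,\mu|X)$ is a bijection $MX\setminus\{0\}\to S^\times\times PX$.
\end{enumerate}
\end{proposition}

The passage from (i) to a semiring is familiar for additive monads~\cite{CJ}, and the construction of the unit is von Neumann's trick for simulating a fair coin~\cite{vN}. A related analysis of normalization is given by Garner~\cite{garner}.

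\begin{proof}
By \eqref{eq:rules}, the restrictions of $\mu\oplus\nu$ are $\mu$ and $\nu$. Conversely, for $\rho\in M(X\sqcup Y)$, the measure $\rho_X\oplus\rho_Y$ is $\rho\otimes\rho$ conditioned on the event in the definition of $\oplus$. Swap the two coordinates on $(\{*\}\times Y)\cup(Y\times\{*\})$. This preserves $\rho\otimes\rho$ by Lemma~\ref{lem:swap} and carries the event to $(X\sqcup Y)_*\times\{*\}$, on which the conditional is $\rho$. This proves (i).

It follows that $MX$ is a commutative monoid and that pushforward and restriction are additive. By \eqref{eq:rules}, the product is associative and symmetric, and commutes with pushforward and restriction. By (i), it is therefore additive in each argument.

A nonzero scalar $s$ is a state on two points which are both atoms, and such a scalar exists by assumption. Let $\bar s$ be obtained by exchanging the points. Then $u=s\cdot\bar s$ is invariant under this exchange. Apply Lemma~\ref{lem:swap} to $\mu\otimes u$, exchanging the values of the second coordinate only when the first is $*$. This carries the event defining $\mu\cdot u$ to $X_*\times1$, so that $\mu\cdot u=\mu$. Hence $u$ is a unit and $\bar s=s^{-1}$. A measure is zero exactly when $X$ is null, which shows that $S$ is zerosumfree. This proves (ii), and (iii) is the decomposition along $X$ and $\{*\}$.
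\end{proof}

We now identify states with measures of mass $1$. The product of measures extends the tensor product of states, so we write it as $\otimes$. We extend $\mu\ltimes k$ and $k\mu$ to measures by homogeneity. By \eqref{eq:rules}, we have $(\mu\ltimes k)_{A\times Y}=\mu_A\ltimes k$, and hence both operations are additive in $\mu$. In particular, kernels between finite sets are $S$-valued stochastic matrices, composed by matrix multiplication.

Write $a\le b$ if $b=a+c$ for some $c\in S$. This preorder need not be total, and addition need not be cancellative. Nonnegative rationals are regarded as scalars through the unique homomorphism $\Q_+\to S$.

\subsection{Densities and Series}

A tuple of measures $\rho_1,\dots,\rho_n$ on $X$ with sum $\rho$ is a measure on $X\times\{1,\dots,n\}$. It therefore has the form $\rho\ltimes p$, where $p_1,\dots,p_n\colon X\to S$ are Borel and sum to $1$. We call these functions the \emph{weights} of the tuple. They are unique $\rho$-a.e.

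\begin{definition}
For Borel $h\colon X\to S$, we write $\nu=h\mu$ if the pair $(\mu,\nu)$ has weights $(1,h)/(1+h)$. If such a $\nu$ exists, then $h$ is \emph{$\mu$-integrable}, and $\int h\,d\mu=|\nu|$.
\end{definition}

\begin{lemma}\label{lem:density}
\leavevmode
\begin{enumerate}
\item The measure $h\mu$ is unique and determines $h$ a.e. A set is $h\mu$-null exactly when $h=0$ a.e.\ on it. If every $\mu$-null set is $\nu$-null, then $\nu=h\mu$ for some $h$, which can be chosen Borel in parameters.
\item Constants act as scalars, and $1_A\mu=\mu_A$. We have $(g+h)\mu=g\mu+h\mu$, and for integrable $h$ also $g(h\mu)=(gh)\mu$. In both equations, each side exists if the other does.
\item Whenever the left sides exist,
\[
(h\mu)\ltimes k=h(\mu\ltimes k),\quad f_*((h\circ f)\mu)=h\,f_*\mu,\quad (k\mu)(A)=\int k(x)(A)\,\mu(dx).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Two entries of a tuple coincide exactly when their weights agree a.e. By Lemma~\ref{lem:null}(ii), a set is $\rho_i$-null exactly when $p_i=0$ holds $\rho$-a.e.\ on it. By composition of kernels, merging two entries adds their weights, while splitting $\rho_i$ into the pair $\rho_i\ltimes(q,q')$ replaces $p_i$ by $p_iq$ and $p_iq'$. We can merge $\rho_i$ with $\rho_j$ and then split the sum using the weights of the pair $(\rho_i,\rho_j)$. This shows that
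\[
\rho_j=h\rho_i\quad\Longleftrightarrow\quad p_j=hp_i\quad\rho\text{-a.e.}
\]
Statements (i) and (ii) follow by placing all measures concerned in one tuple. The density in (i) is a quotient of weights. Constants act as scalars because $(\mu,s\mu)$ is a product measure. To obtain $g\mu$ and $h\mu$ from $(g+h)\mu$, split it by $(g,h)/(g+h)$, chosen arbitrarily where $g+h=0$.

The first two equations in (iii) follow from the identities $(\rho\ltimes p)\ltimes k=(\rho\ltimes k)\ltimes p$ and $(f\times\id)_*(\rho\ltimes(p\circ f))=(f_*\rho)\ltimes p$, where in the first we reorder the factors. The third follows by splitting $\mu$ according to whether the output of $k$ lies in $A$.
\end{proof}

By this lemma, a measure on $\N$ is determined by its point masses. A sequence $(a_n)$ in $S$ is \emph{summable} if it consists of the point masses of a measure, whose mass is then denoted $\sum a_n$. Summable sequences form an $S$-module containing the finitely supported ones, and a sequence that is termwise below a summable one is summable. Splitting each term into finitely many terms affects neither summability nor the sum.

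If measures $\mu_n$ have summable masses, then they are the restrictions of a measure on $\N\times X$. It is obtained by first drawing $n$ and then drawing from the normalization of $\mu_n$. Its marginal on $X$ is denoted $\sum\mu_n$.

\begin{lemma}\label{lem:tonelli}
Let $h_n$ be $\mu$-integrable functions. Then $(\int h_n\,d\mu)$ is summable if and only if $(h_n(x))$ is summable a.e.\ and its sum is $\mu$-integrable. In this case, $\sum(h_n\mu)=(\sum h_n)\mu$.
\end{lemma}

\begin{proof}
If the integrals are summable, then $\sum(h_n\mu)=H\mu$ for some $H$. Condition the measure on $\N\times X$ on $X$ to obtain $c\colon X\to\N$. By Lemma~\ref{lem:density}, we have $h_n(x)=H(x)\,c(x)(\{n\})$ a.e., as required.

Conversely, $M\N\to S^\N$ is a Borel injection, so normalizing $(h_n(x))$ defines a kernel $c$, chosen arbitrarily where the sum $H$ is zero or undefined. The measure $c(H\mu)$ has point masses $\int h_n\,d\mu$.
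\end{proof}

\section{Real Numbers from a Diffuse State}\label{sec:real}

\begin{assumption}
For the rest of the paper, $\cC$ is not discrete. Using Lemma~\ref{lem:atoms}, we fix a diffuse state $\kappa$ on $2^\N$. We enumerate the cylinders $[s]$, for finite binary words $s$, without repetition as $A_0,A_1,\dots$.
\end{assumption}

By Lemma~\ref{lem:null}(ii), the diagonal is $(\kappa\otimes\kappa)$-null. Put
\[
B=\{a\in S: a\le n\text{ for some }n\in\N\},\qquad U=\{a\in S:1/n\le a\le n\text{ for some }n\ge1\}.
\]
Both sets are analytic.

\subsection{The Spectrum of the Bounded Scalars}

\begin{lemma}\label{lem:rational}
Every sequence of nonnegative rationals with finite real sum is summable in $S$, with sum in $B$. Moreover, $1+1\ne1$ in $S$.
\end{lemma}

\begin{proof}
The identity $(a^2+b^2)(a+b)=ab(a+b)+a^3+b^3$ gives $ab\le a^2+b^2$, and hence $(a+b)^2\le3(a^2+b^2)$. Let $\Delta_n$ consist of the pairs of sequences that agree in their first $n$ digits. By induction,
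\[
(\kappa\otimes\kappa)(\Delta_n)=\sum_{|s|=n}\kappa([s])^2\ge3^{-n}.
\]
Off the diagonal, $H=\sum2^{-n}1_{\Delta_n}$ is a finite sum with rational values below $2$. It is integrable because $H+(2-H)=2$. Lemma~\ref{lem:tonelli} now shows that $(6^{-n})$ is summable.

Let $x=\sum_{n\ge1}5\cdot6^{-n}$ in $S$. This series and its product with itself consist of positive rationals with real sum $1$. Merging their sets of partial sums gives a common refinement in which each term is split into finitely many. Thus $x^2=x$, so $x=1$. Every convergent series of nonnegative rationals can be cut into finite blocks whose sums are at most $C6^{-n}$, which proves the first claim.

If $1+1=1$, then every positive rational equals $1$, so there is a permutation-invariant state $\nu$ on $\N$ for which all points are atoms. The Borel map $[0,1]^\N\to P[0,1]$ given by $x\mapsto x_*\nu$ is permutation-invariant. By the Hewitt--Savage law, it is constant for almost all independent uniform sequences $x$. This is impossible, since the atoms of $x_*\nu$ are exactly the entries of $x$.
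\end{proof}

If $p+q=1$ and $p\ne0$, then $\binom{n+2}{2}p^2q^n\le1$ by the binomial theorem. So $(q^n)_{n\ge0}$ is summable. We denote its normalization by $\gamma_q$.

Let $R$ be the ring of formal differences of elements of $B$, and write $\hat a$ for the image of $a\in B$. Let $K$ be the compact Hausdorff space of unital ring homomorphisms $R\to\R$ that are nonnegative on the image of $B$. Elements of $R$ define continuous functions on $K$.

We use the Krivine--Kadison--Dubois theorem~\cite[Theorem~5.4.4]{marshall}. It concerns a subsemiring $T\supseteq\Q_+$ of a commutative $\Q$-algebra in which every $r$ satisfies $n-r\in T$ for some $n\in\N$. It says that $r\in T$ whenever $r$ is strictly positive under all real homomorphisms that are nonnegative on $T$. We take $T$ to be the image of $B$.

\begin{lemma}\label{lem:lift}
The ring $R$ is nonzero, and $a\mapsto\hat a$ is a bijection from $U$ to the elements of $R$ that are strictly positive on $K$. For $a,b\in B$, we have $\hat a=\hat b$ exactly when $a+1=b+1$. If $\hat a\le\hat b$ on $K$, then $a\le b+\eps$ for every rational $\eps>0$.
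\end{lemma}

\begin{proof}
If $a+c=b+c$ with $c\in B$, then $na+c=nb+c$ for all $n$. Dividing by $n$ shows that $a+\eps=b+\eps$ for every rational $\eps>0$. This gives the criterion for $\hat a=\hat b$, and $R\ne0$ follows from $1+1\ne1$. If $a,b\in U$, we can take $\eps\le a,b$ to obtain $2a=a+b=2b$. This proves injectivity.

If $r>0$ on $K$, then $r-\eps\in T$ for some $\eps$, which proves surjectivity. For the last claim, let $w\in U$ lift $\hat b-\hat a+\eps$. Then $a+w=b+\eps$ by injectivity.
\end{proof}

Call $f\colon X\to R$ \emph{bounded Borel} if there is an integer $C\ge1$ such that $|f(x)|<C$ on $K$ for all $x$, and the lift $h\colon X\to U$ of $f+C$ is Borel as a map into $S$. The lift $h'$ of $C-f$ is characterized by $h'\in U$ and $h+h'=2C$. It has analytic graph and is therefore Borel. Hence $h$ is integrable for every measure, and for a state $\mu$ we define
\[
\int f\,d\mu=\widehat{\textstyle\int h\,d\mu}-C\in R.
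\]
The same graph argument shows that the choice of $C$ is irrelevant and that bounded Borel functions form an $R$-algebra. The integral is $R$-linear by Lemma~\ref{lem:density}, since every element of $R$ is a difference of images of elements of $U$. It preserves nonnegativity on $K$, as one sees by lifting $f+\eps$. Finally, every Borel $h\colon X\to S$ with $h\le C$ pointwise is integrable, because $h+1$ is, and $\int\hat h\,d\mu$ is the image of $\int h\,d\mu$.

\begin{proposition}\label{prop:CK}
The space $K$ is nonempty, and evaluation is an isomorphism $R\cong C(K)$. If $a\in B$ is nonzero, then the zero set of $\hat a$ is nowhere dense.
\end{proposition}

\begin{proof}
For $\gamma=\gamma_{1/2}$ and bounded $f\colon\N\to R$, splitting off the first term gives
\[
\int f\,d\gamma=\tfrac12f(0)+\tfrac12\int f(n+1)\,\gamma(dn).
\]
If $r$ vanishes on $K$, then $f(n)=2^nr$ is bounded, and this equation gives $r=0$. So evaluation is injective and $K\ne\emptyset$. By the Stone--Weierstrass theorem, every $g\in C(K)$ is a uniform sum $\sum2^{-n-1}f(n)$ with bounded $f\colon\N\to R$. Iterating the equation gives $g=\int f\,d\gamma\in R$.

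For the last claim, rescale $a$ to $p$ with $p+q=1$. Separating even and odd terms gives $\sum q^n=(1+q)\sum q^{2n}$, that is,
\[
1=(1+q)\int q^n\,\gamma_q(dn).
\]
If $z\in C(K)$ satisfies $z\hat p=0$, then $z\hat q^n=z$ for all $n$. Multiplying the image of this equation by $z$ yields $z=2z$. So no nonzero continuous function is supported in the zero set of $\hat p$.
\end{proof}

A statement about $\chi\in K$ holds \emph{generically} if it holds outside a meager set. For arbitrary $a\in S$, put $p=a/(1+a)$ and $q=1/(1+a)$, and define the continuous function $\hat a=\hat p/\hat q\colon K\to[0,\infty]$. It is generically finite, and generically positive if $a\ne0$. The assignment $a\mapsto\hat a$ preserves sums and products generically.

\subsection{Countable Additivity}

\begin{proposition}\label{prop:series}
\leavevmode
\begin{enumerate}
\item If $(a_n)$ is summable with sum $a$, then $\hat a=\sum\hat a_n$ generically.
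\item If $a_n\in B$ and the partial sums of $\sum\hat a_n$ are uniformly bounded on $K$, then $(a_n)$ is summable.
\end{enumerate}
\end{proposition}

For (ii), we use the theorem of Jalali-Naini and Talagrand~\cite{talagrand}. If a proper ideal on $\N$ contains the finite sets and has the Baire property, then $\N$ has a partition into finite intervals such that no member of the ideal contains infinitely many of them. We then select whole intervals with small probability, an idea also found in Blackwell's argument in~\cite{splifs}.

\begin{proof}
(i) We may normalize the sequence to a state $\alpha$. Put $t_n=\alpha(\{j:j>n\})$. The function $t=\inf\hat t_n$ is upper semicontinuous, hence continuous at generic points. It suffices to show that it vanishes at every continuity point $\chi$.

Otherwise, choose $c$ and $N$ with $0<c<t(\chi)\le\hat t_N(\chi)<2c$. Choose a continuous $z\ge0$ with $z(\chi)=1$ that vanishes wherever $t\le c$. The symmetry of $\alpha\otimes\alpha$ and positivity of the integral give, respectively,
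\[
2\int_{n>N}\hat t_n\,\alpha(dn)\le\hat t_N^{\,2},\qquad z\int_{n>N}\hat t_n\,\alpha(dn)\ge cz\,\hat t_N.
\]
Evaluating at $\chi$ yields $2c\le\hat t_N(\chi)$, a contradiction.

(ii) The sets $J\subseteq\N$ for which $(a_n)_{n\in J}$ is summable form a Borel ideal containing the finite sets. Suppose that it is proper. After adding up the terms within suitable intervals, we may assume that no infinite subsequence is summable.

Put $w_j=1/(j(j-1))$ for $j\ge2$. By Lemma~\ref{lem:rational}, there is a measure $\rho$ on $\bigsqcup_j(2^\N)^j$, with mass in $B$, whose restrictions are $w_j\kappa^{\otimes j}$. Let $D_n$ consist of the tuples with at least two entries in $A_n$. Almost every tuple has distinct entries, and thus belongs to only finitely many $D_n$. Therefore $\sum a_n1_{D_n}$ is a.e.\ a finite sum. It is bounded by a fixed integer by Lemma~\ref{lem:lift}, so it is integrable. By Lemma~\ref{lem:tonelli}, the sequence $(a_n\rho(D_n))$ is summable.

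Fix $n$ and $\chi$ with $p=\widehat{\kappa(A_n)}(\chi)>0$. Let $\tau$ be the time of the second success in ordinary Bernoulli trials with parameter $p$. Bounding $\rho(D_n)$ below by its finite partial sums gives
\[
\widehat{\rho(D_n)}(\chi)\ge\sum_{j\ge2}w_j\Pr[\tau\le j]=\mathbb E\Bigl[\frac1{\tau-1}\Bigr]=\sum_{i\ge2}p^2(1-p)^{i-2}=p.
\]
The evaluation of the expectation is Haldane's identity~\cite{haldane}. Lemma~\ref{lem:lift} now gives $a_n\kappa(A_n)\le a_n\rho(D_n)+2^{-n}$, so $(a_n\kappa(A_n))$ is summable. By Lemma~\ref{lem:tonelli}, the sequence $(a_n1_{A_n}(x))$ is summable for some $x$. Since $x$ lies in infinitely many cylinders, this is a contradiction.
\end{proof}

Let $(r_n)$ be a bounded increasing sequence in $C(K)$. The lifts $a_n\in U$ of $r_{n+1}-r_n+2^{-n}$ are summable, and their sum $a$ satisfies
\begin{equation}\label{eq:sup}
\hat a=\sup_n r_n-r_0+2\quad\text{generically}.
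\end{equation}
So $\sup r_n$ agrees generically with a continuous function.

By a \emph{Baire map} on $K$, we mean a map that is measurable for the $\sigma$-algebra generated by $C(K)$. The functional monotone class theorem now shows that every bounded real Baire map agrees generically with a unique continuous function. We therefore identify $R$ with the bounded real Baire maps modulo generic equality, and compute countable suprema and limits in $R$ pointwise.

\begin{lemma}\label{lem:mct}
Let $\mu$ be a state on $X$.
\begin{enumerate}
\item If $f_n\colon X\to R$ is a uniformly bounded increasing sequence of bounded Borel functions, then $f=\sup f_n$ is bounded Borel and $\int f\,d\mu=\sup\int f_n\,d\mu$.
\item If $f\ge0$ is bounded Borel, then $\int f\,d\mu=0$ if and only if $f=0$ a.e.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Form $a_n(x)$ and $a(x)$ from $r_n=f_n(x)$ as in \eqref{eq:sup}. The resulting measure on $\N$ is Borel in $x$. By Lemma~\ref{lem:lift}, the lift $u\in U$ of $\hat a$ is characterized by $u/(1+a)+1=a/(1+a)+1$. Its graph is analytic, so $f$ is bounded Borel.

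Let $\alpha(x)$ be the normalization of $(a_n(x))$, and put $t_n(x)=\alpha(x)(\{j:j\ge n\})$. Then $0\le f-f_n\le C\hat t_n$ for a fixed $C$. The scalars $\int t_n\,d\mu$ are the tails of the state $\alpha\mu$. Their images tend to zero generically by Proposition~\ref{prop:series}(i).

(ii) Suppose that the integral vanishes, and let $a_n$ lift $f+2^{-n}$. The integrals of the $a_n$ are summable by Proposition~\ref{prop:series}(ii). Hence $(a_n(x))$ is summable a.e. For such $x$, the series $\sum_nf(x)$ is generically finite, so $f(x)=0$. The converse is immediate.
\end{proof}

Fatou's lemma follows in the usual way. We can now attach ordinary measures to states. Let $Q=[0,1]^\N$.

\begin{proposition}\label{prop:laws}
Let $\mu$ be a state on $X$ and $\eta=(\eta_j)$ a sequence of bounded Borel functions $X\to R$ with $0\le\eta_j\le1$, so that each $\eta(x)$ is a map $K\to Q$. There are ordinary probability measures $\pi_\chi$ on $Q$, depending continuously on $\chi$, with the following property. For every bounded Borel $F\colon Q\to\R$, the function $x\mapsto F\circ\eta(x)$ is bounded Borel, and
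\[
\Bigl(\int F\circ\eta(x)\,\mu(dx)\Bigr)(\chi)=\int F\,d\pi_\chi\quad\text{generically}.
\]
In particular, a Borel set $D$ has $\pi_\chi(D)=0$ generically if and only if, for $\mu$-a.e.\ $x$, we have $\eta(x)\notin D$ generically.
\end{proposition}

\begin{proof}
The Borel property holds for polynomials $F$, and extends to all $F$ by Lemma~\ref{lem:mct}(i) and the monotone class theorem. For each $\chi$, the left side is a positive unital linear functional on $C(Q)$, which defines $\pi_\chi$. The formula extends from continuous to Borel $F$ in the same way. The last claim is Lemma~\ref{lem:mct}(ii).
\end{proof}

Embedding $X$ in $Q$ and taking $\eta(x)$ constant with value $x$, we obtain ordinary probability measures $\mu_\chi$ on $X$, defined for generic $\chi$. For each Borel $A$, they satisfy $\mu_\chi(A)=\widehat{\mu(A)}(\chi)$ generically. Checking on countable generating algebras gives
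\begin{equation}\label{eq:specialize}
(f_*\mu)_\chi=f_*\mu_\chi,\qquad(\mu\otimes\nu)_\chi=\mu_\chi\otimes\nu_\chi\qquad\text{generically}.
\end{equation}
Since the diagonal is $(\kappa\otimes\kappa)$-null, $\kappa_\chi$ is generically atomless.

More generally, let $z\colon K\to Z$ be a Baire map into a standard Borel space and take $\eta(x)=(x,z)$. By $R$-linearity, $\pi_\chi=\mu_\chi\otimes\delta_{z(\chi)}$ generically. For Borel $D\subseteq X\times Z$, we conclude that
\begin{equation}\label{eq:fubini}
\begin{gathered}
\mu_\chi\{x:(x,z(\chi))\in D\}=0\text{ generically}\\
\Longleftrightarrow\quad\{x:(x,z(\chi))\notin D\text{ generically}\}\text{ is $\mu$-conull}.
\end{gathered}
\end{equation}
The set in the second line is always Borel, because it is the zero set of a bounded Borel function.

\section{Null Sets of States}\label{sec:null}

The measures $\mu_\chi$ depend on $\chi$, and each identity involving them has its own exceptional set. In this section, we average them to a single ordinary measure.

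\subsection{A Boundedness Theorem}

\begin{lemma}\label{lem:infinity}
Let $\mathcal G\subseteq\N^\N$ be analytic and closed under pointwise maxima of pairs. Suppose that for every partition of $\N$ into finite intervals $I_j$, some $s\in\mathcal G$ satisfies $\sup_j\min_{I_j}s=\infty$. Then $\mathcal G$ contains a sequence tending to infinity.
\end{lemma}

\begin{proof}
Call a set of sequences \emph{small} if there is one interval partition for which all its members satisfy $\sup_j\min_{I_j}s<\infty$. Small sets form a $\sigma$-ideal. Indeed, given countably many partitions, choose a new one whose $j$th interval contains an interval from each of the first $j$.

Let $g\colon\N^\N\to\mathcal G$ be a continuous surjection. For a finite word $u$, let $N_u$ be the set of its infinite extensions. Let $\mathcal T$ be the tree of words $u$ for which $g(N_u)$ is not small. It contains the empty word.

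We claim that for $u\in\mathcal T$ and $c\in\N$, there is $a(u,c)$ with the following property. For every $b\ge a(u,c)$, some proper extension $v\in\mathcal T$ of $u$ is such that all members of $g(N_v)$ are at least $c$ throughout $[a(u,c),b]$. Otherwise, we can partition $\N$ into intervals for none of which such a $v$ exists. By continuity, the images of the branches of $\mathcal T$ through $u$ then have minimum less than $c$ on every interval. The rest of $g(N_u)$ is covered by the small sets $g(N_v)$ with $v\notin\mathcal T$. This contradicts $u\in\mathcal T$.

Start with $u_0$ and $u_1$ empty. Recursively choose strictly increasing $a_n\ge a(u_n,n)$ and proper extensions $u_{n+2}\in\mathcal T$ of $u_n$ such that all members of $g(N_{u_{n+2}})$ are at least $n$ on $[a_n,a_{n+1}]$. The even words and the odd words determine two members of $\mathcal G$, whose maximum tends to infinity.
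\end{proof}

\begin{proposition}\label{prop:bounding}
For every Baire map $y\colon K\to\N^\N$, there is $F\in\N^\N$ such that generically, $y_n\le F(n)$ for all sufficiently large $n$.
\end{proposition}

\begin{proof}
We may assume that $y_n$ increases with $n$. Since $\kappa_\chi$ is generically atomless, $\kappa_\chi(A_j)\to0$ generically. Choose integer-valued Baire maps $1\le c_0<c_1<\cdots$ such that generically $\kappa_\chi(A_j)\le2^{-k}$ for all $j\ge c_k(\chi)$. Put $z_k=y_{c_{k+1}}$, and let
\[
\mathcal G=\{s\in\N^\N:\text{generically, }s(z_k)<c_k\text{ for all sufficiently large }k\}.
\]
This set is closed under maxima, and it is Borel by the remark after \eqref{eq:fubini}.

Given an interval partition $(I_j)$ and $x\in2^\N$, define $s^x(n)=j\,1_{A_j}(x)$ for $n\in I_j$. Then $\sup_j\min_{I_j}s^x=\infty$. If $z_k(\chi)\in I_j$, the inequality $s^x(z_k(\chi))\ge c_k(\chi)$ requires both $j\ge c_k(\chi)$ and $x\in A_j$. Its $\kappa_\chi$-probability is thus at most $2^{-k}$. The Borel--Cantelli lemma and \eqref{eq:fubini} give $s^x\in\mathcal G$ for $\kappa$-a.e.\ $x$.

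By Lemma~\ref{lem:infinity}, some $s\in\mathcal G$ tends to infinity. Put $F(c)=\max(\{0\}\cup\{i:s(i)<c\})$. Generically, for large $k$ and $c_k\le n\le c_{k+1}$, we have $y_n\le z_k\le F(c_k)\le F(n)$.
\end{proof}

\subsection{Control Measures}

A \emph{submeasure} on a Boolean algebra is a monotone subadditive function into $[0,\infty)$ that vanishes at $0$. It is \emph{uniformly exhaustive} if, for each $\delta>0$, there is a bound on the size of disjoint families whose members all have submeasure at least $\delta$. We use two theorems.
\begin{itemize}
\item (Solecki~\cite{solecki}) Let $\mathcal P$ be an analytic ideal on $\N$ containing the finite sets, such that any countably many members are contained, modulo finite sets, in one member. Then there is a lower semicontinuous submeasure $\varphi$ on the subsets of $\N$ such that $J\in\mathcal P$ exactly when $\varphi(J\setminus[0,n])\to0$.
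\item (Kalton--Roberts~\cite{KR}) For a uniformly exhaustive submeasure $\sigma$, there is a finitely additive real measure $\beta\ge0$ such that $\sigma(E_k)\to0$ exactly when $\beta(E_k)\to0$.
\end{itemize}
We combine them as in~\cite{FZ}. The use of a Fubini property to exclude pathological submeasures goes back to Christensen~\cite{christensen}.

\begin{proposition}\label{prop:control}
For every Baire map $z\colon K\to Z$ into a standard Borel space, there is an ordinary probability measure $\beta$ on $Z$ such that a Borel set $D$ has $\beta(D)=0$ exactly when $z\notin D$ generically.
\end{proposition}

\begin{proof}
We may assume $Z=2^\N$. Let $\mathcal N$ be the proper $\sigma$-ideal of Borel sets that $z$ generically avoids. Enumerate the clopen sets as $C_i$, and put
\[
\mathcal P=\{J\subseteq\N:\textstyle\limsup_{i\in J}C_i\in\mathcal N\}.
\]
This is a Borel ideal containing the finite sets. Given $J_n\in\mathcal P$, let $y_n$ be the largest $i\in J_n$ with $z\in C_i$, or $0$ if there is no largest one. With $F$ from Proposition~\ref{prop:bounding}, the set $\bigcup_n(J_n\setminus[0,F(n)])$ belongs to $\mathcal P$. So Solecki's theorem provides $\varphi$. Adding $\sum2^{-i}\delta_i$, we may assume that $\varphi$ is positive on singletons.

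Define a submeasure on the clopen sets by
\[
\sigma(E)=\inf\Bigl\{\varphi(J):J\text{ finite and }E\setminus\bigcup_{i\in J}C_i\in\mathcal N\Bigr\}.
\]
For clopen sets $E_k$, it satisfies
\begin{equation}\label{eq:gauge}
\sum_k\sigma(E_k)<\infty\quad\Longrightarrow\quad\limsup_kE_k\in\mathcal N\quad\Longrightarrow\quad\sigma(E_k)\to0.
\end{equation}
For the first implication, choose witnesses $J_k$ with $\sum\varphi(J_k)<\infty$. Their union lies in $\mathcal P$, and each index belongs to only finitely many of them. For the second, the terms in $\mathcal N$ have submeasure zero. Each other term occurs finitely often, and the indices $i$ of these terms form a member of $\mathcal P$, along which $\varphi(\{i\})\to0$.

Suppose that $\sigma$ is not uniformly exhaustive, as witnessed by $\delta>0$. By Proposition~\ref{prop:bounding}, there are integers $n_k$ such that generically, for large $k$, all cylinders of length $n_k$ have $\kappa_\chi$-measure at most $2^{-k}$. For each $k$, choose disjoint clopen sets $E_{k,s}$ of submeasure at least $\delta$, indexed by the words $s$ of length $n_k$. The set $\{x:z(\chi)\in E_{k,x|n_k}\}$ is empty or a single cylinder. By the Borel--Cantelli lemma and \eqref{eq:fubini}, we have $\limsup_kE_{k,x|n_k}\in\mathcal N$ for $\kappa$-a.e.\ $x$. This contradicts \eqref{eq:gauge}.

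The Kalton--Roberts theorem thus gives a finitely additive measure $\beta$ on the clopen sets, which extends to a Borel measure by compactness. Writing a compact set as a decreasing intersection of clopen sets, we see from \eqref{eq:gauge} that it lies in $\mathcal N$ exactly when it is $\beta$-null.

Finally, every Borel set $D$ is the image of a closed subset of $\N^\N$ under a continuous injection. Apply Proposition~\ref{prop:bounding} to the preimage of $z$, extended arbitrarily where $z\notin D$. The sequences eventually bounded by $F$ form a $\sigma$-compact set, so $D$ is a countable union of compact subsets modulo $\mathcal N$. The same holds modulo $\beta$ by inner regularity. Hence $\mathcal N$ is the null ideal of $\beta$, and we can normalize $\beta$.
\end{proof}

\begin{corollary}\label{cor:null}
In the setting of Proposition~\ref{prop:laws}, there is an ordinary probability measure $\pi$ on $Q$ such that $\pi(D)=0$ if and only if, for $\mu$-a.e.\ $x$, we have $\eta(x)\notin D$ generically. Moreover, the null ideals of states are exactly the null ideals of ordinary probability measures.
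\end{corollary}

\begin{proof}
Apply Proposition~\ref{prop:control} to $\chi\mapsto\pi_\chi$, and let $\pi$ be the barycenter of $\beta$. Then $\pi(D)=0$ exactly when $\pi_\chi(D)=0$ generically, which proves the first claim. Taking $\eta(x)=x$ shows that every state has the null ideal of an ordinary measure. For $\kappa$, that measure is atomless, so every ordinary probability measure is a pushforward of it. The corresponding pushforward of $\kappa$ has the same null sets.
\end{proof}

\section{Measure-Theoretic Probability in a Bayesian Calculus}\label{sec:embedding}

\subsection{The Uniform State}

Let $G=(\mathbb Z/2)^\N$, with ordinary Haar probability measure $\ell$ and translations $\tau_t$. We first construct an invariant density and then prove that it is integrable.

For an ordinary probability measure $m$ on $X$, a \emph{formal measure of class $m$} is an expression $h\mu$, where $\mu$ is a state with the same null sets as $m$ and $h\colon X\to S^\times$ is Borel but not necessarily integrable. We identify $h\mu$ with $h'\mu'$ if $\mu=g\mu'$ and $hg=h'$ a.e. By Lemma~\ref{lem:density}, formal measures can be tensored and transported along Borel isomorphisms, and two formal measures of the same class differ by an a.e.\ unique density.

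For $\lambda=h\mu$ and bounded Borel $f\ge0$, put
\[
\int f\,d\lambda=\sup_n\int\min(f\hat h,n)\,d\mu.
\]
This is a Baire map $K\to[0,\infty]$, up to generic equality. The integrands are bounded Borel by Proposition~\ref{prop:laws}. The result does not depend on the representation of $\lambda$. Indeed, two states of the same class have densities bounded by $2$ with respect to their average, and for such densities the change of measure follows from Lemmas~\ref{lem:density} and~\ref{lem:mct}. The same lemmas show that this integral is additive, homogeneous for nonnegative elements of $R$, and invariant under isomorphisms. They also show that it satisfies Fatou's lemma and that $\int1\,d\lambda$ is multiplicative under tensor products.

\begin{proposition}\label{prop:haar}
There is a unique translation-invariant state $\lambda$ on $G$. It has the same null sets as $\ell$.
\end{proposition}

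\begin{proof}
The convolution of two invariant states equals each of them, which gives uniqueness. We prove existence in three steps.

\emph{Step 1: An invariant formal measure.} By Corollary~\ref{cor:null}, there is a state $\mu$ with the null sets of $\ell$. Write $(\tau_t)_*\mu=c(t,\cdot)\mu$ with Borel $c\colon G\times G\to S^\times$. For all $s,t$, the chain rule gives
\[
c(s+t,x)=c(t,x+s)\,c(s,x)\quad\text{for a.e.\ }x.
\]
By Fubini's theorem, there is $x_0$ at which this holds for a.e.\ $(s,t)$. The function $\psi(y)=c(y+x_0,x_0)$ then satisfies $\psi(y+t)=c(t,y)\psi(y)$ for a.e.\ $(y,t)$. So $\lambda=\psi^{-1}\mu$ is invariant under almost all translations. Since its stabilizer is a subgroup, it is invariant under all of them.

The density between two invariant formal measures of class $\ell$ is a.e.\ constant. After fixing an isomorphism of compact groups $G\times G\cong G$, we thus have $\lambda\otimes\lambda=s\lambda$ for some $s\in S^\times$. Replacing $\psi$ by $s\psi$, we obtain $\lambda\otimes\lambda=\lambda$. Hence $V=\int1\,d\lambda$ satisfies $V^2=V$.

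\emph{Step 2: We have $V\le1$.} The function $a(x)=\min(\hat\psi(x),1)$ is bounded Borel, each $a(x)$ is generically positive, and $\int a\,d\lambda\le1$. Take a state on $G^\N$ with the null sets of $\ell^\N$. Apply Corollary~\ref{cor:null} to $\eta_j(x_0,x_1,\dots)=a(x_j)$, obtaining an ordinary measure $\pi$ on $Q$. Denote the coordinates of $Q$ by $\xi_j$.

For infinite $J\subseteq\N$, the Hewitt--Savage law shows that $\sup_{j\in J}a(x_j)$ is $\ell^\N$-a.e.\ a constant element of $R$. This constant is independent of $J$ and generically positive. Thus $\sup_{j\in J}\xi_j=\sup_{j\in\N}\xi_j>0$ holds $\pi$-a.e. Applying this to the tails of $J$ gives
\begin{equation}\label{eq:limsup}
\limsup_{j\in J}\xi_j>0\quad\pi\text{-a.e., for each infinite }J.
\end{equation}
Let $\xi$ be the weak limit in $L^2(\pi)$ of a subsequence of $(\xi_j)$. On $\{\xi=0\}$, this subsequence tends to zero in $L^1$, so a further subsequence tends to zero a.e. By \eqref{eq:limsup}, we conclude that $\xi>0$ a.e.

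By Mazur's lemma, there are finite convex combinations $\sum_{j\ge n}w_{nj}\xi_j$ converging to $\xi$ a.e. Consider
\[
\liminf_n\sum_{j\ge n}w_{nj}\,a(x_j)\in R.
\]
By Kolmogorov's zero--one law, this equals a constant $b\in R$ for $\ell^\N$-a.e.\ $(x_j)$. By the defining property of $\pi$, the constant $b$ is generically positive. By Fubini's theorem, there is a sequence $(t_j)$ in $G$ such that the value is $b$ at $(x+t_j)_j$ for a.e.\ $x$. Fatou's lemma and invariance now give
\[
bV\le\liminf_n\sum_{j\ge n}w_{nj}\int a(x+t_j)\,\lambda(dx)\le1.
\]
So $V$ is generically finite, and $V^2=V$ implies $V\le1$.

\emph{Step 3: Integrability.} Put $q=1/(1+\psi)$, so that $\sum_{n\ge1}\hat q^n=1/\hat\psi$. By Step~2 and Proposition~\ref{prop:series}(ii), the scalars $\int q^n\,d\mu$ are summable. Therefore $\nu=\sum_{n\ge1}q^n\mu$ is a measure. By Lemma~\ref{lem:tonelli} and Proposition~\ref{prop:series}(i), we have $\nu=g\lambda$ with $\hat g=1$ a.e.

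We cannot conclude that $g=1$, since we only know that $a\mapsto\hat a$ is injective on $U$. Let $G_0\subseteq G$ be the subgroup of finitely supported sequences, with standard generators $e_i$. For $t\in G_0$, put $v_t=\prod_{i:t_i=1}2^{-i}$. These rationals have a finite real sum $v$. Hence $\nu'=\sum_tv_t(\tau_t)_*\nu$ is a measure, and a.e.\ we have
\[
\nu'=g'\lambda,\qquad g'(x)=\sum_{t\in G_0}v_t\,g(x+t),\qquad\widehat{g'(x)}=v.
\]
Since $v_{t+e_i}/v_t=2^{\pm i}$, the quotient $g'(x+e_i)/g'(x)$ lies between $2^{-i}$ and $2^i$, and thus in $U$. Its image in $R$ is $1$, so it equals $1$ by Lemma~\ref{lem:lift}. By Kolmogorov's zero--one law, $g'$ is a.e.\ constant. So $\nu'$ is translation-invariant, and its normalization is the required state.
\end{proof}

\subsection{The Embedding Theorem}

\begin{theorem}\label{thm:main}
Let $\cC$ be a non-discrete Bayesian calculus. There is a unique Markov functor $\iota\colon\BorelStoch\to\cC$ that is the identity on objects and on Borel maps. It is faithful, and $\iota m$ has the same null sets as $m$. Every state of $\cC$ has the form $h\,\iota m$ for an ordinary probability measure $m$ and a Borel function $h$ into $S^\times$.
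\end{theorem}

As in~\cite{rischel}, we define the functor by writing a kernel as a deterministic function of uniform noise. We have not shown that states are determined by their values on Borel sets, so well-definedness needs its own argument.

\begin{proof}
Let $\lambda$ be the state of Proposition~\ref{prop:haar}. Suppose that Borel maps $f,f'\colon G\to X$ satisfy $f_*\ell=f'_*\ell=m$. We claim that $f_*\lambda=f'_*\lambda$.

The group $G^\N$ is isomorphic to $G$, so it has a unique invariant state $\Lambda$, whose null sets are those of $\ell^\N$. By uniqueness, $\Lambda$ is invariant under permutations of the factors and has marginals $\lambda$. The states $(f^\N)_*\Lambda$ and $(f'^\N)_*\Lambda$ are thus permutation-invariant, and both have the null sets of $m^\N$. The density of one with respect to the other is a.e.\ invariant under finite permutations. It is constant by the Hewitt--Savage law, and equal to $1$ since both are states. Taking marginals proves the claim.

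Every ordinary kernel $k\colon A\to X$ can be written as $f\circ(\id\otimes\ell)$ for a Borel map $f\colon A\times G\to X$~\cite[Lemma~3.22]{kallenberg}. Define
\[
\iota k=f\circ(\id\otimes\lambda).
\]
By the claim, applied at each point of $A$, this does not depend on $f$. Borel maps are fixed. Composites and tensor products are represented using two independent sources of noise, and the isomorphism $G\times G\cong G$ carries $\ell\otimes\ell$ to $\ell$ and $\lambda\otimes\lambda$ to $\lambda$. So $\iota$ is a Markov functor. Any Markov functor fixing the Borel maps sends $\ell$ to an invariant state, hence to $\lambda$, and therefore equals $\iota$.

By invariance, cylinders of length $n$ have $\lambda$-measure $2^{-n}$. So $\lambda_\chi=\ell$ generically. By \eqref{eq:specialize}, every ordinary kernel $k$ and state $\rho$ satisfy
\begin{equation}\label{eq:ordinary}
(\iota k\circ\rho)_\chi=k\circ\rho_\chi\quad\text{generically}.
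\end{equation}
In particular, $(\iota m)_\chi=m$ generically, which proves faithfulness. The assertion about null sets holds for $\ell$ and passes to pushforwards. The last assertion follows from Corollary~\ref{cor:null} and Lemma~\ref{lem:density}(i).
\end{proof}

\subsection{Comparison of Statistical Experiments}

For experiments $f\colon\Theta\to X$ and $g\colon\Theta\to Y$, write $f\succeq g$ if $g=cf$ for some kernel $c$. Given a prior $m$, write $f\succeq_mg$ if $m\ltimes g=m\ltimes cf$ for some $c$. The latter is the order characterized by~\cite[Theorem~5.13]{FGPR}. A larger calculus offers more garblings, but these give no new relations of this kind between ordinary experiments.

\begin{theorem}\label{thm:conservative}
Let $\cC$ be a non-discrete Bayesian calculus. For ordinary experiments $f,g$ and an ordinary prior $m$, we have $f\succeq_mg$ in $\BorelStoch$ if and only if $\iota f\succeq_{\iota m}\iota g$ in $\cC$.
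\end{theorem}

\begin{proof}
The forward implication follows by applying $\iota$. Conversely, let $c$ be a garbling in $\cC$, and let $f^\dagger$ be an ordinary Bayesian inverse of $f$ with respect to $m$. The state $\rho=\iota(fm)\ltimes c$ satisfies
\[
(\iota f^\dagger\otimes\id)\,\rho=\iota m\ltimes(c\circ\iota f)=\iota(m\ltimes g).
\]
By \eqref{eq:ordinary}, for generic $\chi$ the ordinary measure $\rho_\chi$ has first marginal $fm$ and satisfies $(f^\dagger\otimes\id)\rho_\chi=m\ltimes g$. Disintegrating it as $\rho_\chi=fm\ltimes c'$ gives $m\ltimes c'f=m\ltimes g$.
\end{proof}

A \emph{binary test without false positives} is a kernel $d\colon\{0,1\}\to\{0,1\}$ with $d(0)=\delta_0$. These experiments suffice to distinguish $\BorelStoch$ from every other non-discrete Bayesian calculus.

\begin{theorem}\label{thm:characterization}
For a non-discrete Bayesian calculus $\cC$, the following are equivalent:
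\begin{enumerate}
\item The functor $\iota\colon\BorelStoch\to\cC$ is an isomorphism.
\item Any two binary tests without false positives in $\cC$ are comparable under $\succeq$.
\item The preorder $\le$ on $S$ is total.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii): In $\BorelStoch$, the test with the larger detection probability can be converted into the other by randomly suppressing its positive results.

(ii) $\Rightarrow$ (iii): For $a\in S$, let $d_a$ be the test with $d_a(1)=(\delta_0+a\delta_1)/(1+a)$. If $d_b=c\,d_a$, then $c(0)=\delta_0$. Writing $c(1)=q\delta_0+p\delta_1$ and comparing odds gives $b(1+aq)=ap$. Hence $b\le a$.

(iii) $\Rightarrow$ (i): By Lemma~\ref{lem:lift} and Proposition~\ref{prop:CK}, the strictly positive continuous functions on $K$ are totally ordered. So $K$ is a single point $\chi$. For nonzero $a\in S$, choose $n$ with $1/n<\hat a<n$. Totality forces $1/n\le a\le n$, so $S^\times=U$. Thus $a\mapsto\hat a$ is an isomorphism of semifields $S\cong\R_+$. Its graph is described by comparisons with rationals, so it is a Borel isomorphism.

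Let $\mu$ be a state and put $m=\mu_\chi$. Then $\mu$ and $\iota m$ agree on all Borel sets, and $\mu=h\,\iota m$ for a real-valued $h$. Integrating over $\{h\ge1+\eps\}$ and $\{h\le1-\eps\}$ shows that these sets are null. Hence $\mu=\iota m$.

The Borel map $(\iota\,\samp)^\sharp$ from ordinary probability measures on $X$ to $PX$ is therefore bijective. Its inverse is Borel, so every kernel of $\cC$ lies in the image of $\iota$.
\end{proof}

\end{document}
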